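# When is a drift condition enough? Existence and approximation of the average value of denumerable Markov games without irreducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-person zero-sum continuous-time Markov games with a denumerable state space and long-run average payoff. We assume a Lyapunov drift towards a finite set $D$, but no irreducibility. The states of $D$ have finitely many actions and successors, and the payoff rate grows more slowly than the Lyapunov function. If every state outside $D$ can enter $D$ through at most two states, called its gates, then the game has a uniform value. With one gate, finite truncations approximate the value with an explicit error bound. Both thresholds are exact: we characterize the connected locally finite graphs on which all games with drift, finite actions and bounded payoffs have a uniform value, and those on which this value is finitely approximable. We also construct a population game that satisfies the drift condition and has no value for the expected average payoff.

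*Keywords:* Zero-sum Markov games; Average payoff; Uniform value; Drift condition; Approximation of game models

## 1. Introduction

We deal with zero-sum continuous-time Markov games on a denumerable state space, with possibly unbounded transition and payoff rates, under the long-run average payoff. The usual theory of these games rests on two kinds of hypotheses. A drift inequality keeps the state from escaping to infinity, and an irreducibility or ergodicity condition makes the initial state irrelevant; see [9], and [1] for discrete time. Under both, Lorenzo, Hernández-Noriega and Prieto-Rumeau [13] proved that the value is the limit of the values of finite games, with rates of convergence.

Irreducibility excludes natural situations. A population may become extinct, or a player may be able to stop all births. Finite games need no such hypothesis, by the theorem of Mertens and Neyman [14]; see [15] for continuous time. On infinite state spaces, the uniform value is known to exist under special structure, for instance for recursive games with a total boundedness property [12] and for hidden games with a Doeblin condition [7]. On the other hand, the discounted values may oscillate when the actions are compact [19] or the states are denumerable [18,20]. We ask how much of the existence and approximation theory survives when only the drift is kept.

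The answer depends on the number of states through which the process can return to the finite set $D$ of the drift condition. We call these states gates. Assume that the states of $D$ have finitely many actions and successors, and that the payoff rate is of smaller order than the Lyapunov function. We prove the following.

- With at most **two** gates per state, the game has a uniform value (Theorem 3.1). More gates are allowed if their entrance probabilities are bounded away from zero. The dynamics inside $D$ are arbitrary, so the finite case is included.
- With **one** gate per state, and a payoff rate bounded by a power $\theta<1$ of the Lyapunov function, finite truncations converge at an explicit rate. No mixing constant appears (Theorem 3.4).
- With **three** gates, the discounted values may diverge. Joining two such games gives a game with no value for the criterion of [13], whether the strategies are Markov or not (Theorem 4.2).
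- On a connected locally finite graph, all games with drift, finite actions and bounded payoffs have a uniform value if and only if the graph contains no infinite ladder with three rails. The value is finitely approximable if and only if there is no ladder with two rails (Theorem 4.4).

Two gates are harmless because an excursion is then described, to first order, by a monotone function of one ratio. This function has a semi-algebraic approximation whose error is small in a relative sense, and a convex change of the discounted value absorbs the error. That relative errors are the relevant ones is an idea of Solan [17]. The semi-algebraic method goes back to Bewley and Kohlberg [3], and it is combined with polynomial approximation in [6]. Our strategies adapt those of [14].

The oscillating game couples a counter like Ziliotto's [20] with a $2\times2$ game from [4], in the manner of [18]. Thus the oscillation itself is not new. What we add is that it fits in every ladder with three rails and that each player can enforce it with a single strategy, which leads to the nonexistence of the value. A game without a value for another evaluation of expected payoffs, a translation-invariant charge, appears in [16].

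We write $\mathbf I_D$ for the indicator of $D$. If $f(a,b)$ is continuous on a product of compact metric spaces, $\operatorname{val}f$ is its value in mixed actions, with $a$ maximizing. Semi-algebraic sets have real coefficients. We use three standard facts [5,6]: these sets are stable under projection; they admit semi-algebraic selections; and a bounded semi-algebraic function of $\alpha>0$ is, near $0$, a convergent power series in some root $\alpha^{1/m}$.

Section 2 contains the model and the assumptions. Existence and approximation are proved in Section 3, and their sharpness in Section 4. Section 5 treats population systems.

## 2. Model, assumptions, and preliminary results

The game model $\mathcal G$ consists of the following elements.

- A finite or denumerable state space $S$.
- Nonempty compact metric action sets $A(i)$ and $B(i)$ for players 1 and 2 in each state $i$.
- Transition rates $q_{ij}(a,b)$, continuous on $A(i)\times B(i)$, nonnegative for $j\ne i$, with $\sum_jq_{ij}(a,b)=0$. We put $q(i)=\max_{a,b}\{-q_{ii}(a,b)\}$.
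- A payoff rate $r(i,a,b)$, continuous in $(a,b)$, which player 2 pays to player 1.

We write $Qu(i,a,b)=\sum_jq_{ij}(a,b)u(j)$, and we extend $Qu$ and $r$ bilinearly to mixed actions.

**Assumption 2.1.** There are a function $w:S\to[1,\infty)$ with finite sublevel sets, constants $c>0$ and $d\ge0$, and a finite set $D\subseteq S$ such that:

(i) $Qw(i,a,b)\le-cw(i)+d\,\mathbf I_D(i)$ for all $(i,a,b)$.

(ii) For every $\varepsilon>0$, we have $\max_{a,b}|r(i,a,b)|\le\varepsilon w(i)$ for all but finitely many $i$.

Condition (ii) is slightly stronger than the bound $|r|\le Mw$ in [13, Assumption 2.2]. No bound on $q(i)$ is imposed.

Without irreducibility the players need memory, even in finite games. A *strategy* chooses, at each integer time $k$, a randomized Markov strategy to be used on $[k,k+1)$. The choice depends measurably on the past states and on the payoffs of the previous unit intervals. This class contains the Markov strategies of [13], and a play is constructed one interval at a time; see [9,10]. We denote the state by $x(t)$, and the payoff rate under the current mixed actions by $r_t$.

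Let $\tau$ be the hitting time of $D$. Dynkin's formula, stopped on leaving finite sets, shows that the process does not explode and that, under all strategies,

$$\mathbb E^i[w(x(t))]\le e^{-ct}w(i)+d/c,\qquad \mathbb P^i(\tau>t)\le e^{-ct}w(i).\tag{2.1}$$

In particular, $\mathbb E^i\tau\le w(i)/c$ and $\mathbb E^i\tau^2\le2w(i)/c^2$. The same localization shows that $U(x(t))-\int_0^t\xi_s\,ds$ is a submartingale whenever $U$ and $\xi$ are bounded and $QU\ge\xi_t$ along the play.

Define

$$J_T(i,\pi^1,\pi^2)=\frac1T\,\mathbb E^{i,\pi^1,\pi^2}\int_0^Tr_t\,dt,\qquad J=\limsup_{T\to\infty}J_T.$$

**Definition 2.2.** A function $g$ on $S$ is the *uniform value* of $\mathcal G$ if, for all $i\in S$ and $\varepsilon>0$, there are strategies $\pi^1_*,\pi^2_*$ and a time $T_0$ such that

$$J_T(i,\pi^1_*,\pi^2)\ge g(i)-\varepsilon,\qquad J_T(i,\pi^1,\pi^2_*)\le g(i)+\varepsilon$$

for all $T\ge T_0$ and all $\pi^1,\pi^2$.

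A uniform value is the value for the criterion $J$. It is also the limit of the normalized discounted values, since the $\alpha$-discounted payoff is the average of $J_T$ with weight $\alpha^2Te^{-\alpha T}dT$.

**Definition 2.3.** A state $j\in D$ is a *gate* of $l\notin D$ if there is a path from $l$ to $j$ that meets $D$ only at $j$ and uses only rates that are not identically zero. Let $G(l)$ be the set of gates of $l$. We say that $l$ is *nondegenerate* if

$$p_l:=\min_{j\in G(l)}\ \inf_{\pi^1,\pi^2}\mathbb P^{l,\pi^1,\pi^2}(x(\tau)=j)>0.$$

A state with one gate is nondegenerate. If each rate $q_{ij}$ with $i\notin D$ and $j\ne i$ is either identically zero or never zero, then all states outside $D$ are nondegenerate. Indeed, each fixed path is then followed with probability bounded away from zero.

**Assumption 2.4.** (i) The sets $A(i)$ and $B(i)$ are finite for $i\in D$. The set $D^+$ of states outside $D$ that can be reached from $D$ in one jump is finite.

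(ii) Every $l\in D^+$ has at most two gates or is nondegenerate.

The finiteness of the actions on $D$ cannot be dropped, by the four-state example in [19].

Suppose for the moment that $0\le r\le1$. For $\alpha\ge0$, $u\in[-1,1]^D$ and $l\in S$, define

$$V_l(\alpha,u)=\sup_{\pi^1}\inf_{\pi^2}\mathbb E^{l,\pi^1,\pi^2}\Big[\alpha\int_0^\tau e^{-\alpha t}r_t\,dt+e^{-\alpha\tau}u(x(\tau))\Big].\tag{2.2}$$

Thus $V_j(\alpha,u)=u(j)$ for $j\in D$. For a bounded function $U$ on $S$, put

$$L_\alpha U(i)=\operatorname{val}\big[\alpha(r(i,a,b)-U(i))+QU(i,a,b)\big].$$

The expression in brackets is continuous, because $\sum_{j\ne i}q_{ij}$ converges uniformly by Dini's theorem.

**Lemma 2.5.** *Let Assumption 2.1 hold, with $0\le r\le1$.*

(i) *For $\alpha>0$, the game with payoff $\mathbb E\int_0^\infty\alpha e^{-\alpha t}r_t\,dt$ has a value $v_\alpha$, and $L_\alpha v_\alpha=0$. Every bounded $U$ with $L_\alpha U\ge0$ satisfies $U\le v_\alpha$.*

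(ii) *For $\alpha>0$, we have $L_\alpha V(\alpha,u)=0$ outside $D$, and $v_\alpha=V(\alpha,v_\alpha|_D)$.*

(iii) *The function $V_l$ is nondecreasing in $u$, and*

$$|V_l(\alpha,u)-V_l(\alpha',u')|\le\|u-u'\|_\infty+2|\alpha-\alpha'|\,w(l)/c.$$

**Proof.** The map $U\mapsto U+L_\alpha U/(\alpha+q)$ is monotone and maps $[-1,1]^S$ into itself. By Tarski's theorem it has a fixed point. The same is true when the coordinates in $D$ are frozen at $u$.

If $L_\alpha U\ge0$ and player 1 uses optimal mixed actions in $L_\alpha U$, then $e^{-\alpha t}U(x(t))+\int_0^t\alpha e^{-\alpha s}r_s\,ds$ is a bounded submartingale. The symmetric statement holds for player 2. This proves (i), and stopping at $\tau$ proves (ii).

The random variable in (2.2) equals $u(x(\tau))+\alpha\int_0^\tau e^{-\alpha t}(r_t-u(x(\tau)))\,dt$. Its derivative in $\alpha$ is at most $2\tau$ in absolute value, which gives (iii). ∎

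## 3. Existence and approximation of the value

**Theorem 3.1.** *Under Assumptions 2.1 and 2.4, the game $\mathcal G$ has a uniform value.*

Truncating $r$ at $\pm n$ changes it by at most $\varepsilon_nw$, where $\varepsilon_n\to0$. By (2.1), this changes $J_T(i,\cdot,\cdot)$ by at most $\varepsilon_n(w(i)+d/c)$. So, if the truncated payoffs have uniform values, these converge to a uniform value of $\mathcal G$. After an affine normalization, we may therefore assume $0\le r\le1$ in Sections 3.1 and 3.2.

### 3.1. A semi-algebraic model of the excursions

For $l\in D^+$ and $u\in[-1,1]^D$, let $\omega_l(u)=\max_{G(l)}u-\min_{G(l)}u$. We define the *spread* $m_l(u)$ as follows. If $l$ is nondegenerate, then $m_l(u)=p_l\,\omega_l(u)$. Otherwise $l$ has exactly two gates, which we number so that $u(j_0)\le u(j_1)$, and we put

$$p=\sup_{\pi^1}\inf_{\pi^2}\mathbb P^{l,\pi^1,\pi^2}(x(\tau)=j_1),\qquad m_l(u)=p(1-p)\,\omega_l(u).$$

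The number $p$ depends on $u$ only through the order of the gates, and

$$V_l(0,u)=(1-p)u(j_0)+p\,u(j_1).\tag{3.1}$$

**Lemma 3.2.** *For $l\in D^+$ and $\delta>0$, there are $\bar\alpha\in(0,1)$ and a semi-algebraic function $V^-_l$ on $(0,\bar\alpha)\times[-1,1]^D$ such that*

$$V_l(\alpha,u)-\delta(\alpha+m_l(u))\le V^-_l(\alpha,u)\le V_l(\alpha,u).$$

**Proof.** The spread is piecewise linear. It is therefore enough to approximate $V_l$ within an arbitrarily small multiple of $\alpha+m_l(u)$, and then to subtract the error bound.

*Step 1: an error proportional to $\alpha+\omega_l(u)$.* Define

$$\Phi(\alpha,y,\beta,z)=\sup_{\pi^1}\inf_{\pi^2}\mathbb E^l\Big[\beta\int_0^\tau e^{-\alpha t}(r_t-y)\,dt+e^{-\alpha\tau}z(x(\tau))\Big].$$

By the moment bounds on $\tau$, this function is continuous on $[0,1]\times[-1,1]\times[0,1]\times[0,1]^{G(l)}$. With $y=\min_{G(l)}u$ and $\omega=\omega_l(u)$, we have

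$$V_l(\alpha,u)=y+(\alpha+\omega)\,\Phi\Big(\alpha,\,y,\,\frac{\alpha}{\alpha+\omega},\,\frac{u-y}{\alpha+\omega}\Big).$$

Replace $\Phi$ by a uniformly close polynomial. For any $\eta>0$, this gives a semi-algebraic approximation with error at most $\eta(\alpha+\omega)$. It settles the nondegenerate case. For two gates, it settles each of the two regions $\{u(j_0)\le u(j_1)\}$ on which $0<p<1$.

*Step 2: two gates and $p=0$.* Now the error must be a small multiple of $\alpha$ alone. For $z\ge0$, let $h(\alpha,y,z)=\Phi(\alpha,y,1,z\mathbf I_{\{j_1\}})$, so that

$$V_l(\alpha,u)=u(j_0)+\alpha\,h(\alpha,u(j_0),\omega/\alpha).$$

Let $C$ bound $\mathbb E^l\tau$ and $\mathbb E^l\tau^2$ under all strategies. The function $h$ is nondecreasing in $z$, and

$$h(0,y,z)-C\alpha(1+z)\le h(\alpha,y,z)\le h(0,y,z)+C\alpha.$$

Since $p=0$, we have $h(0,y,z)\le2C+pz=2C$. Moreover, $h(0,y,z)$ is $C$-Lipschitz in $y$. Hence it converges uniformly in $y\in[-1,1]$ as $z\to\infty$.

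Choose $Z$ with $h(0,y,z)\le h(0,y,Z)+\eta$ for all $y$ and $z$. For all $z\ge Z$ and all small $\alpha$,

$$0\le h(\alpha,y,z)-h(\alpha,y,Z)\le\eta+C\alpha(2+Z)\le2\eta.$$

Thus, lowering $u(j_1)$ to $u(j_0)+\min\{\omega,Z\alpha\}$ changes $V_l$ by at most $2\eta\alpha$. This change of $u$ is semi-algebraic, and the new oscillation is at most $Z\alpha$. Apply Step 1 to the new vector, with $\eta/(1+Z)$ in place of $\eta$. The total error is at most $3\eta\alpha$.

*Step 3: two gates and $p=1$.* Use $y=u(j_1)$ and $h(\alpha,y,z)=\Phi(\alpha,y,1,-z\mathbf I_{\{j_0\}})$. This function is nonincreasing in $z$, and $h(0,y,z)\ge-2C$. The argument of Step 2 applies to $-h$. It allows us to raise $u(j_0)$ to $u(j_1)-\min\{\omega,Z\alpha\}$, and we conclude as before. ∎

The next result shows that these errors do not accumulate as $\alpha\to0$.

**Proposition 3.3.** *For $0<\varepsilon\le1/2$, there are $\bar\alpha>0$ and a semi-algebraic set $\Sigma\subseteq(0,\bar\alpha)\times[-1,1]^D$ such that:*

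(i) *If $(\alpha,u)\in\Sigma$, then $L_\alpha V(\alpha,u)\ge0$ on $S$.*

(ii) *For each $\alpha\in(0,\bar\alpha)$, there is $u\ge v_\alpha|_D-\varepsilon$ with $(\alpha,u)\in\Sigma$.*

**Proof.** Let $N=|D|$. Let $K\ge1$ bound $w/c$ on $D^+$, and let $\Lambda\ge1$ bound $q$ on $D$. Put $\kappa=\varepsilon/(10NK\Lambda)$. Apply Lemma 3.2 with $\delta=\kappa/2$ to each $l\in D^+$, and set $V^-_j(\alpha,u)=u(j)$ for $j\in D$. Define $\Sigma$ by the inequalities

$$\operatorname{val}\Big[\alpha(r(i,a,b)-u(i))+\sum_{j\in D\cup D^+}q_{ij}(a,b)V^-_j(\alpha,u)\Big]\ge0,\qquad i\in D.\tag{3.2}$$

These are finite matrix games, so $\Sigma$ is semi-algebraic. Part (i) follows from $V^-_l\le V_l$ and Lemma 2.5(ii).

To prove (ii), write $v=v_\alpha$ and define

$$f(x)=x-\varepsilon+\kappa\sum_{j\in D}|x-v(j)|,\qquad u=f\circ v|_D.$$

The function $f$ is convex, with slopes in $I=[1-\kappa N,1+\kappa N]$. We have $v-\varepsilon\le u\le v$ on $D$. Since $f$ is increasing, $m_l(u)\le2m_l(v)$. Any affine function $\ell$ with slope in $I$ that agrees with $f$ somewhere in $[0,1]$ satisfies

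$$\ell(x)\le x-\varepsilon+2\kappa N\le x-\varepsilon/2\qquad\text{on }[0,1].\tag{3.3}$$

Fix $i\in D$. The function $f(x)-\kappa|x-v(i)|$ is still convex. So there is an affine $\ell_i$, with slope $\sigma_i\in I$, such that

$$\ell_i(v(i))=u(i),\qquad f(x)\ge\ell_i(x)+\kappa|x-v(i)|.\tag{3.4}$$

We claim that, for $l\in D^+$,

$$V_l(\alpha,u)\ge\ell_i(v(l))+\kappa m_l(v)-4\kappa NK\alpha.\tag{3.5}$$

Suppose first that $l$ is nondegenerate or that $\omega_l(v)=0$. The weights in (2.2) add up to one. Hence (3.3), (3.4) and Lemma 2.5(ii) give

$$V_l(\alpha,u)\ge\ell_i(v(l))+\kappa\inf_{\pi^1,\pi^2}\mathbb E^l\big[e^{-\alpha\tau}|v(x(\tau))-v(i)|\big].$$

Considering the gates where $v$ is largest and smallest, we see that the infimum is at least $m_l(v)-K\alpha$.

Suppose now that $l$ is degenerate and $v(j_0)<v(j_1)$. Let $\chi$ be the affine function that agrees with $f$ at these two values. Then $u=\chi\circ v$ on $G(l)$, and $r\ge\chi(r)$ by (3.3). It follows that $V_l(\alpha,u)\ge\chi(v(l))$. By (3.1) and (3.4),

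$$(\chi-\ell_i)\big(V_l(0,v)\big)\ge\kappa\big[(1-p)|v(j_0)-v(i)|+p\,|v(j_1)-v(i)|\big]\ge\kappa m_l(v).$$

The slope of $\chi-\ell_i$ is at most $2\kappa N$ in absolute value, and $|v(l)-V_l(0,v)|\le2K\alpha$. This completes the proof of (3.5).

By Lemma 3.2 and (3.5), we have $V^-_l(\alpha,u)\ge\ell_i(v(l))-5\kappa NK\alpha$ for $l\in D^+$. On $D$ we have $u\ge\ell_i\circ v$, with equality at $i$. Using $r\ge\ell_i(r)+\varepsilon/2$, we find that the entry of the matrix in (3.2) is at least

$$\sigma_i\big[\alpha(r(i,a,b)-v(i))+Qv(i,a,b)\big]+\alpha(\varepsilon/2-5\kappa NK\Lambda).$$

The last term is zero, and the bracket has value $L_\alpha v(i)=0$. Hence $(\alpha,u)\in\Sigma$. ∎

### 3.2. Proof of Theorem 3.1

Take a sequence of discount rates tending to $0$ along which $v_\alpha|_D$ converges. By Lemma 2.5, $v_\alpha$ converges pointwise along this sequence to a function $g$ with $g=V(0,g|_D)$. We show that player 1 can guarantee $g$. The assumptions are symmetric, so the same proof applies to player 2 with payoff $1-r$.

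Fix an initial state $i$ and $0<\varepsilon\le1/2$. The semi-algebraic set $\{(\alpha,u)\in\Sigma:u\ge g|_D-2\varepsilon\}$ contains points with $\alpha$ arbitrarily small. It therefore contains a semi-algebraic curve $(\alpha,u_\alpha)$ defined for all small $\alpha$. For some $\gamma\in(0,1)$, we have $\|du_\alpha/d\alpha\|_\infty=O(\alpha^{\gamma-1})$. For large $s$, put

$$\alpha(s)=s^{-1-\gamma},\qquad\Theta(s)=\int_s^\infty\alpha(y)\,dy,\qquad U_s=V(\alpha(s),u_{\alpha(s)}).$$

The derivatives of $\alpha(s)$ and of $u_{\alpha(s)}$ are both $O(s^{-\gamma^2}\alpha(s))$.

Let $C=(1+d/c)/(1-e^{-c/2})$. Choose $\eta>0$ with $\eta\le\varepsilon/6$, $1+\eta\le e^{c/2}$ and $4\eta Cw(i)\le\varepsilon$. By Lemma 2.5(iii), we can take $s_0$ so large that $\alpha(s_0)\le\eta$, $\Theta(s_0)\le\eta$ and $U_{s_0}(i)\ge g(i)-3\varepsilon$, and such that

$$\begin{aligned}\alpha(s')&\le(1+\eta)\alpha(s),\\ |U_{s'}-U_s|&\le\eta\,\alpha(s)\,w,\\ \Theta(s)-\Theta(s')&\ge\alpha(s)(s'-s-\eta)\end{aligned}\tag{3.6}$$

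whenever $s,s'\ge s_0$ and $|s-s'|\le4$.

*The strategy.* Write $\alpha_k=\alpha(s_k)$. On $[k,k+1)$, player 1 uses optimal mixed actions in $L_{\alpha_k}U_{s_k}\ge0$. He then computes

$$X_k=\int_k^{k+1}\big(r_t-U_{s_k}(x(t))\big)\,dt,\qquad s_{k+1}=\max\{s_0,\ s_k+\varepsilon\lceil X_k/\varepsilon\rceil+\varepsilon\}.$$

The variable $s_k$ takes countably many values, so the strategy is measurable. Since $-1\le X_k\le2$, we have $|s_{k+1}-s_k|\le4$ and

$$X_k+\varepsilon\le s_{k+1}-s_k\le X_k+2\varepsilon+\mathbf I_{\{s_{k+1}=s_0\}}.\tag{3.7}$$

*The estimate.* Fix any strategy of player 2. The submartingale property gives

$$\mathbb E\big[U_{s_k}(x(k+1))-U_{s_k}(x(k))+\alpha_kX_k\big]\ge0.$$

Let $Y_k=U_{s_k}(x(k))-\Theta(s_k)$, $\lambda_k=\mathbb E\alpha_k$ and $\mu_k=\mathbb E[\alpha_kw(x(k+1))]$. From (3.6), (3.7) and $w\ge1$, we get

$$\mathbb E[Y_{k+1}-Y_k]\ge\varepsilon\lambda_k-2\eta\mu_k.$$

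The drift controls the last term. By (2.1), applied conditionally at time $k$, and by (3.6),

$$\mu_k\le e^{-c/2}\mu_{k-1}+(d/c)\lambda_k,\qquad\mu_{-1}:=w(i).$$

Hence $\sum_{k<n}\mu_k\le C\big(w(i)+\sum_{k<n}\lambda_k\big)$, and so

$$\mathbb EY_n-Y_0\ge\frac\varepsilon2\sum_{k<n}\lambda_k-\frac\varepsilon2.\tag{3.8}$$

We draw two conclusions. First, $Y_n-Y_0\le3$, so $\sum_k\lambda_k\le7/\varepsilon$. Therefore

$$\sum_k\mathbb P(s_k=s_0)\le\frac{7}{\varepsilon\alpha(s_0)}.$$

Second, $QU_{s_k}\ge-2\alpha_k\ge-2\eta$ along the play. Thus, for $t\in[k,k+1]$,

$$\mathbb EU_{s_k}(x(t))\ge\mathbb EY_k-2\eta\ge U_{s_0}(i)-\varepsilon/2-3\eta\ge g(i)-4\varepsilon.$$

Sum the upper bound in (3.7) over $k<n$, and use $s_n\ge s_0$. We obtain

$$\mathbb E\int_0^nr_t\,dt\ge n\,(g(i)-6\varepsilon)-\frac{7}{\varepsilon\alpha(s_0)}.$$

This bound does not depend on the strategy of player 2. As $r$ is bounded, $J_T\ge g(i)-7\varepsilon$ for all large real $T$. ∎

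### 3.3. Finite state approximations

Suppose that every $l\notin D$ has a single gate $e(l)$. For $R\ge2\max_Dw$, let $\mathcal G_R$ be the game on the finite set $S_R=\{w\le R\}$ in which each jump to a state $l\notin S_R$ is redirected to $e(l)$. Since $w(e(l))\le w(l)/2$, the drift inequality is preserved, and so are the gates.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.4(i) hold. Suppose that every state outside $D$ has one gate, and that $|r|\le Mw^\theta$ with $0<\theta<1$. Then $\mathcal G$ and $\mathcal G_R$ have uniform values $g$ and $g_R$, and*

$$|g(i)-g_R(i)|\le\frac{2Md(c+d)}{\theta c^2}\,R^{\theta-1}\qquad\text{for all }i\in S_R.$$

**Proof.** Both values exist by Theorem 3.1. Truncating $r$ as before, we may assume that it is bounded. Let $M_\alpha=M+\max_D|v_\alpha|$. By (2.1), $\limsup_{\alpha\to0}M_\alpha\le M(1+d/c)$.

Concavity gives $Qw^\theta\le-\theta cw^\theta$ outside $D$. Hence $\mathbb E^l\int_0^\tau w(x(t))^\theta dt\le w(l)^\theta/(\theta c)$. Since $x(\tau)=e(l)$, Lemma 2.5(ii) yields

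$$|v_\alpha(l)-v_\alpha(e(l))|\le\alpha M_\alpha w(l)^\theta/(\theta c).$$

For $l\notin S_R$, we have $w(l)^\theta\le2R^{\theta-1}\big(w(l)-w(e(l))\big)$. Put

$$\beta=\frac{2M_\alpha R^{\theta-1}}{\theta c},\qquad U=v_\alpha-\alpha\beta w-\beta d.$$

Then $U(e(l))\ge U(l)$ for $l\notin S_R$. So the generator $Q_R$ of $\mathcal G_R$ satisfies $Q_RU\ge QU\ge Qv_\alpha-\alpha\beta d$, and

$$\alpha(r-U)+Q_RU\ge\alpha(r-v_\alpha)+Qv_\alpha\qquad\text{on }S_R.$$

By Lemma 2.5(i), the discounted value of $\mathcal G_R$ is at least $U$. Letting $\alpha\to0$ gives one half of the bound. Exchanging the players gives the other half. ∎

## 4. Sharpness of the conditions

### 4.1. An oscillating game

The states are a point $y_{-1}$, three disjoint rays $(x_n)_{n\ge0}$, $(z_n)_{n\ge0}$, $(y_n)_{n\ge0}$, and the interior states of the following disjoint paths:

- a path $P_0$ from $y_0$ to $x_0$;
- for $k\ge1$, a path $P_k$ from $x_{n_k}$ to the $z$-ray;
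- for $k\ge1$, a path $P'_k$ from the $z$-ray to the $y$-ray.

On the $z$-ray, the ends of these paths lie above $z_0$ in the order $P'_1,P_1,P'_2,P_2,\dots$ Put $t_0=1$ and $t_k=2^{n_k}$. We require

$$t_{k+1}\ge t_k^8,\qquad\varepsilon:=\sum_{k\ge1}1/t_k\le1/100.$$

The payoff rate is $1$ at $y_0$ and $y_{-1}$, and $0$ elsewhere. The states $y_{-1}$ and $z_0$ are absorbing. The other transitions are as follows.

- On the $x$-ray, the state moves up at rate $1$ and, except at $x_0$, down at rate $2$. At $x_{n_k}$, player 1 may *quit* instead. The only jump is then into $P_k$, at rate $1$.
- At $y_0$, each player chooses $0$ or $1$. If exactly one of them chooses $1$, the state jumps into $P_0$ at rate $1$. If both do, it jumps to $y_{-1}$ at rate $1$. Otherwise it stays.
- All remaining states are uncontrolled and *one-way*. The state moves forward along the paths, and down the $z$-ray and the $y$-ray. At the start of $P'_k$, it continues down with probability $(t_{k-1}/t_k)^3$ and enters $P'_k$ otherwise.

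Thus a quit through $P_k$ starts a trip that ends at $z_0$ with probability $t_k^{-3}$, and at $y_0$ otherwise. The rates of the one-way states will be chosen so that:

(T) The mean time needed to finish crossing $P_0$, after leaving $y_0$, is at most $1$. From any point of a trip started through $P_k$, the mean remaining time is at most $6t_k$.

**Lemma 4.1.** *Assume* (T). *There are Markov strategies $\sigma^1,\sigma^2$ with the following property. If the game starts from $x_0$ at any time $s\ge0$, then for all $k\ge1$ and against every strategy of the opponent,*

$$\mathbb E^{\sigma^1}\int_s^T(1-r_t)\,dt\le3\varepsilon T+54\,t_k^3\qquad(s\le T\le t_k^4),\tag{4.1}$$

$$\mathbb E^{\sigma^2}\int_s^Tr_t\,dt\le4\varepsilon T+3\,t_k^7\qquad(s\le T\le t_{k+1}).\tag{4.2}$$

*Consequently, $\limsup_{\alpha\to0}v_\alpha(x_0)\ge0.97$ and $\liminf_{\alpha\to0}v_\alpha(x_0)\le0.04$.*

**Proof.** Suppose that the players choose $1$ at $y_0$ with probabilities $a$ and $b$. Departures into $P_0$ then occur at rate $\lambda=a(1-b)+b(1-a)$, and absorption occurs at rate $ab$.

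*Player 1.* Divide time into periods, the $k$th ending at $t_k^4$. In period $k$, player 1 quits at $x_{n_k}$ and nowhere else, and uses $a=t_k^{-2}$. Then $\lambda\le a+b=t_k^{-2}+t_k^2\,ab$. Absorption happens at most once, so the expected number of departures in period $k$ is at most $2t_k^2$.

Hence the expected number of excursions away from $y_0$ that meet period $k$ is at most $3t_k^2$, counting the initial one. Each contains at most one quit. So $z_0$ is ever reached with probability at most $\sum_k3t_k^2\,t_k^{-3}=3\varepsilon$.

In period $k$ the state is never above $x_{n_k}$ on the $x$-ray. The mean passage time from $x_j$ to $x_{j+1}$ is $2^{j+1}-1$, so the mean time needed to climb and quit is at most $2t_k$. By (T), each excursion spends a conditional mean time of at most $9t_k$ in period $k$ before reaching $y_0$ or $z_0$. This gives at most $27t_k^3$ for period $k$. Summing over the first $k$ periods proves (4.1).

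*Player 2.* He uses $b=0$ before $t_1$, and $b=t_k^{-4}$ on $[t_k,t_{k+1})$. Each quit through $P_1,\dots,P_k$ leads to $z_0$ with probability at least $t_k^{-3}$. So the expected total number of these quits is at most $t_k^3$.

To count the higher quits, let $F(x_n)=2^n$, and let $F=1$ off the $x$-ray. If $\nu_t$ is the current rate of quits through the paths $P_j$ with $j>k$, then $QF\le1-(t_{k+1}-1)\nu_t$. By Dynkin's formula and localization, the expected number of these quits before $t_{k+1}$ is at most $t_{k+1}/(t_{k+1}-1)\le2$.

Each visit to $y_0$ follows a different quit. Hence the expected number of departures during $[t_k,t_{k+1})$ is at most $2t_k^3$. Since $b\le1/2$, we have $\lambda\ge b$ and $ab\le2b\lambda$. So, in this interval, the mean time spent at $y_0$ is at most $2t_k^7$, and the probability of absorption at $y_{-1}$ is at most $4/t_k$. The time spent at $y_0$ before $t_k$ is at most $t_k$. This proves (4.2).

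For the last assertion, average (4.1) and (4.2) over the horizon, with discount rates $t_k^{-7/2}$ and $t_k^{-15/2}$ respectively. The horizons outside the stated ranges have total weight tending to zero. ∎

**Theorem 4.2.** *There are games on $\{0,1,2,\dots\}$, with at most two actions per player in each state, $r\in\{0,1\}$ and $q\le3$, that satisfy Assumption 2.1 with an increasing $w\ge q$ and have the following properties.*

(i) *In the first game, all jumps have size at most $3$, and $v_\alpha$ does not converge as $\alpha\to0$.*

(ii) *In the second game, all jumps have size at most $9$, and*

$$\sup_{\pi^1}\inf_{\pi^2}J(0,\pi^1,\pi^2)\le0.52,\qquad\inf_{\pi^2}\sup_{\pi^1}J(0,\pi^1,\pi^2)\ge0.72.$$

*These inequalities also hold if both players are restricted to Markov strategies.*

**Proof.** (i) Take $y_{-1}=0$, $y_n=3n+1$, $z_n=3n+2$, $x_n=3n+3$ and $n_k=64^k$. Let $P_0$, $P_k$ and $P'_k$ be the single jumps $y_0\to x_0$, $x_{n_k}\to z_{n_k}$ and $z_{n_k-1}\to y_{n_k-1}$. Give each one-way state total rate $1$.

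A trip through $P_k$ has at most $n_k+1$ jumps, so (T) holds. The drift inequality holds with $w(i)=3(3/2)^{i/3}$, $c=1/8$ and $D=\{0,1,2,3\}$. Indeed, $Qw/w=-1/6$ for the walk on the $x$-ray, and $Qw/w\le(2/3)^{1/3}-1<-1/8$ for all other moves outside $D$. Lemma 4.1 applies.

(ii) Take two copies of this game, with heights $n_k=64^k$ and $n'_k=8\cdot64^k$. Then $t'_k=t_k^8$ and $t_{k+1}=(t'_k)^8$. Place state $i$ of copy $m\in\{1,2\}$ at $2i+2+m$.

Add states $0,1,2$ with payoff zero. From $0$, the state jumps to each of $1$ and $2$ at rate $1$. In state $m\in\{1,2\}$, player $m$ chooses a copy, and the state jumps at rate $1$ to the point $x_0$ of that copy. The drift inequality holds with $w(i)=3(3/2)^{i/6}$. We apply Lemma 4.1 conditionally on the history up to the entrance into a copy. The entrance time has finite mean.

Fix $\pi^2$. One of the copies is entered through state $2$ with probability at least $1/4$. Player 1 chooses that same copy in state $1$, and follows $\sigma^1$ in it. The copy is entered with probability at least $3/4$. By (4.1), $J\ge\frac34(1-3\varepsilon)\ge0.72$.

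Now fix $\pi^1$, and let $\xi$ be the probability of entering the first copy, given that state $1$ is visited. Player 2 chooses the first copy with probability $1-\xi$ in state $2$, and follows the corresponding $\sigma^2$ in each copy. Each copy is then entered with probability $1/2$.

By (4.2), the average payoff in the first copy is at most $4\varepsilon+o(1)$ for $T\in[t'_k,t_{k+1}]$. The same holds in the second copy for $T\in[t_{k+1},t'_{k+1}]$. These intervals cover all large $T$, so $J\le\frac12+2\varepsilon\le0.52$. Both replies are Markov strategies. ∎

### 4.2. Classification of transition graphs

Let $\Gamma$ be an infinite, connected, locally finite undirected graph. A *game on $\Gamma$* has the vertices as its states, finite action sets, $0\le r\le1$, and jumps only along edges. It is also required to satisfy Assumption 2.1.

We say that the value is *finitely approximable on $\Gamma$* if the following holds for all drift data $(w,c,d,D)$, all states $i$ and all $\varepsilon>0$. There is a finite set $F$ such that any two games on $\Gamma$ with these drift data, and with the same actions, rates and payoffs at the states of $F$, have uniform values that differ by at most $\varepsilon$ at $i$.

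A *$k$-ladder* consists of disjoint rays (one-way infinite paths) $R_1,\dots,R_k$ with the following property. For each $j<k$ and each finite set $F$, some path outside $F$ joins $R_j$ to $R_{j+1}$ and has no interior vertex on the rays. We call such a path a *rung*.

The next lemma is in the spirit of Halin's work on disjoint rays [11]. For a set $W$ of vertices, $\partial W$ denotes the set of its neighbors outside $W$.

**Lemma 4.3.** *Let $k\in\{1,2\}$, and suppose that $\Gamma$ has no $(k+1)$-ladder. Then every finite set $D_0$ lies in a finite set $D$ such that $|\partial C|\le k$ for all components $C$ of $\Gamma-D$.*

**Proof.** We may assume $D_0\neq\emptyset$. Let $D_n$ be the set of vertices within distance $n$ of $D_0$. The graph $\Gamma-D_n$ has finitely many components. Call a component *good* if it is finite, or if some set of at most $k$ vertices meets every path from $D_0$ to it. A component contained in a good one is good.

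Suppose that there is a bad component for every $n$. König's lemma gives nested bad components $C_n$ of $\Gamma-D_n$. By Menger's theorem [8], there are $k+1$ disjoint paths that start in $D_0$ and end in $C_n$. Choose them with the fewest vertices in total.

Fix $m\le n$. The parts of these paths outside $C_m$ have their ends in the finite set $D_m$. By minimality, they form a smallest system of disjoint paths in $\Gamma-C_m$ with those pairs of ends. Their total size is therefore bounded in terms of $m$ alone.

Along a subsequence, the paths converge to $k+1$ disjoint rays, each with a tail in every $C_m$. Since $C_m$ is connected, it contains paths that link all the rays together and have no interior vertex on them. There are at most three rays, so they can be ordered with consecutive rays linked. One order occurs for infinitely many $m$. This is a $(k+1)$-ladder, a contradiction.

Thus, for some $n$, all components are good. For each infinite one, take a separator of size at most $k$ and the set of vertices that it cuts off from $D_0$. We obtain finitely many sets $W$, disjoint from $D_0$ and with $|\partial W|\le k$, whose union is cofinite.

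Suppose that two of these sets, $W$ and $W'$, intersect or are adjacent. Put

$$W_1=W\setminus(W'\cup\partial W'),\qquad W'_1=W'\setminus(W\cup\partial W).$$

Then $\partial W_1\subseteq(\partial W\setminus W')\cup(W\cap\partial W')$, and symmetrically for $W_1'$. Hence $|\partial W_1|+|\partial W'_1|\le|\partial W|+|\partial W'|$. We can therefore replace $W$ by $W_1$, or $W'$ by $W'_1$, keeping the boundary of size at most $k$ and the union cofinite.

The sets only shrink, so after finitely many steps they are pairwise disjoint and nonadjacent. Let $D$ be the complement of their union. ∎

**Theorem 4.4.** *Let $\Gamma$ be an infinite, connected, locally finite graph.*

(i) *Every game on $\Gamma$ has a uniform value if and only if $\Gamma$ has no $3$-ladder. The same condition is equivalent to the convergence of $v_\alpha$ in every game on $\Gamma$.*

(ii) *The value is finitely approximable on $\Gamma$ if and only if $\Gamma$ has no $2$-ladder.*

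**Proof.** The set $D$ in Assumption 2.1 may be enlarged. If there is no $3$-ladder, Lemma 4.3 and Theorem 3.1 give a uniform value. If there is no $2$-ladder, Theorem 3.4 applies with $M=1$ and $\theta=1/2$. Two games that agree on $S_R$ have the same truncation $\mathcal G_R$, so the value is finitely approximable.

*Suppose that $\Gamma$ has a $3$-ladder.* We embed the game of Section 4.1, choosing each rung beyond all the previous ones.

First take a rung from $R_3$ to $R_2$ that avoids the first vertex of $R_3$. Call its end on $R_3$ $y_0$, and the preceding vertex $y_{-1}$. Next take a rung from $R_2$ to $R_1$. Call its end on $R_1$ $x_0$, and let $z_0$ be the vertex that follows its end on $R_2$. These two rungs and the segment of $R_2$ between them form $P_0$. Then choose rungs $P'_1,P_1,P'_2,P_2,\dots$ far enough out to meet the conditions on $t_k$.

It remains to choose $w$ and the rates. Let $D$ consist of $y_{-1}$, $z_0$ and the states of $P_0$. Put $w(x_n)=4(3/2)^n$, and $w=1$ on $D\setminus\{x_0\}$.

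Let $O$ be the set of one-way states outside $D$. The jumps within $O$ form no cycle, and only finitely many states of $O$ can be reached from a given one without leaving $O$. So $O$ is an increasing union of finite sets $O_k$, closed under jumps within $O$, such that $O_k$ contains the state reached by quitting through $P_k$. Set $O_0=\emptyset$. On $O_k\setminus O_{k-1}$, give $w$ values in $(k,k+1)$ that decrease strictly along jumps.

Take the rates in $O$ so large that $Qw\le-w/6$. This inequality also holds at $x_n$ for $n\ge1$, whether or not player 1 quits. By (2.1), the remaining mean time of a trip through $P_k$ is at most $6(k+1)\le6t_k$. With large rates in the interior of $P_0$, condition (T) holds.

Finally, enumerate the unused vertices and give them payoff zero. Let the $n$th one jump at rate $1$ to a neighbor $j$ that is closer to the used vertices, and give it weight $2w(j)+n$. Assumption 2.1 now holds for large $d$. By Lemma 4.1, $v_\alpha$ does not converge. This proves (i).

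*Suppose that $\Gamma$ has a $2$-ladder.* Call its rays $(x_n)$ and $(y_n)$, and choose disjoint rungs $P_k$ from $x_{n_k}$ to the $y$-ray, avoiding $x_0$ and $y_0$, with $n_k$ increasing. Use the same walk on the $x$-ray, and one-way motion along the rungs and down the $y$-ray. Let $y_0$ be absorbing, and let it be the only state with payoff $1$. Choose $w$ and the rates as above, with $D=\{x_0,y_0\}$.

Consider the uncontrolled chain that never quits, and the chain that always quits at $x_{n_k}$ and nowhere else. They satisfy the same drift inequality and differ only at $x_{n_k}$, which is arbitrarily far out. Their values at $x_0$ are $0$ and $1$. This proves (ii). ∎

## 5. Application to population systems

Let $S=\{0,1,2,\dots\}$ be the set of sizes of a population.

**Corollary 5.1.** *Suppose that Assumption 2.1 holds and that each state has finitely many actions and successors. Suppose also that one of the following conditions holds for all large $i$.*

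(a) *No jump from $i$ removes more than two individuals.*

(b) *The only downward jumps from $i$ are to $i-1$ and to $0$.*

(c) *Each rate $q_{ij}$ with $j\ne i$ is either identically zero or never zero.*

*Then the game has a uniform value. In* (a), *two cannot be replaced by three.*

**Proof.** Take $D=\{0,\dots,m\}$ with $m$ large. The gates lie in $\{m-1,m\}$ under (a), and in $\{0,m\}$ under (b). Under (c), all states outside $D$ are nondegenerate. Apply Theorem 3.1. The last assertion is Theorem 4.2(i). ∎

As an example, consider a birth-and-death game with finite action sets and a payoff rate of polynomial growth. Suppose that, for large $i$ and all actions, the birth rate is at most $\lambda i+\nu$ and the death rate is at least $\mu i$, where $\mu>\lambda>0$. Nothing is assumed about small populations. Extinction may be final, and either player may be able to block births or deaths.

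For $1<\rho<\mu/\lambda$ and $w(i)=\rho^i$, we have

$$Qw(i,a,b)\le(\rho-1)(\lambda i+\nu-\mu i/\rho)\,w(i)\le-w(i)$$

for all large $i$. There is one gate, and $|r|\le M_\theta w^\theta$ for every $\theta>0$. So the game has a uniform value. By Theorem 3.4, the truncation to $\{0,\dots,n\}$ has error $O(\rho^{-(1-\theta)n})$ for every $\theta\in(0,1)$.

An accuracy $\varepsilon$ therefore requires only $O(\log(1/\varepsilon))$ states. When the data are rational, the truncation becomes a finite concurrent game after uniformization, and its value can be approximated in polynomial time by [2].
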